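# Exact Variances or Gradient Statistics? Expectation Propagation from Polylogarithmically Many MAP Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation propagation (EP) is a standard way to fit a Gaussian to a posterior. Each sweep needs the Gaussian marginal variance at every site, which is far more expensive than a gradient. Seeger and Nickisch (2011) sought a convergent solver that computes variances rarely, and asked whether EP can be made robust to errors in them. We give such a solver for generalized linear models with log-concave sites. It matches the moments of every site to relative accuracy $\epsilon$ using $\tilde O(1/\epsilon)$ maximum a posteriori (MAP) solves and $\tilde O(1/\epsilon)$ variance estimates. The estimates may have adversarial relative errors of size $\tilde\Theta(\epsilon)$. Both counts are independent of the dimension and polylogarithmic in the number of sites and the conditioning. Squared random gradients supply such estimates, so no matrix is ever inverted. For probit regression with design $X$, the total cost is $\tilde O((1+\|X\|)/\epsilon^3)$ matrix–vector products.

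## 1 Introduction

EP (Minka, 2001; Opper and Winther, 2005) approximates the posterior of a generalized linear model by a Gaussian with precision matrix
$$H(\tau)=I+\sum_{i=1}^n\tau_i a_ia_i^\top .$$
A MAP estimate needs only gradients or linear solves. An EP sweep also needs the $n$ variances $a_i^\top H(\tau)^{-1}a_i$, which are usually obtained by factorizing $H(\tau)$. Must EP therefore cost much more than point estimation?

Seeger and Nickisch (2011) studied this question. Their algorithm places a penalized least-squares problem between successive variance computations. It converges, but they give no bound on the number of variance computations, and they could not prove that its fast "optimistic" steps make progress. Every EP method they tested failed when the variances were approximated by the Lanczos method. They left the construction of a robust version open.

Our approach has parallels in the comparison of Adam and Gauss-Newton by Liu et al. (2025). They treat a preconditioner's basis, diagonal scaling, power and gradient noise as separate design choices. Three of their findings have analogues here, and the third is part of our motivation:

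1. For Gaussian linear regression, squared gradients recover the diagonal of the curvature in any basis, up to a loss-dependent scale and constant factors.
2. In a misaligned basis, a fractional power can do better than the power $-1$.
3. Normalized steps are insensitive to imbalance between coordinates, whereas Newton steps overshoot where the curvature vanishes.

The matrix $H(\tau)$ has the Gauss-Newton form, with a fixed non-orthogonal frame $(a_i)$ and a diagonal scaling $\tau$. We estimate the scaling from squared random gradients, apply it with a fractional power, and normalize each site's update by its leverage. One further device is needed, because the posterior mean can concentrate many small errors on a single site. We add a sign term to the update, so that a coordinate moves only when its signal exceeds a slowly rising threshold.

**Table 1.** Guarantees for general log-concave sites. The first three rows describe the published methods, to our knowledge.

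| Method | Exact variances | Inexact variances |
|---|---|---|
| Sequential or parallel EP | no convergence guarantee | update can be undefined (§3) |
| Double-loop EP | converges, no rate | no guarantee |
| Optimistic steps alone | can oscillate forever (§3) | no guarantee |
| Algorithm 1 (§5) | $\tilde O(1/\epsilon)$ computations | same bound, for errors $\tilde\Theta(\epsilon)$ |

Our contributions are the following.

- **Fragility of the existing updates (§3).** Optimistic steps can oscillate on a one-dimensional log-concave model. The usual EP update can require inverse-polynomial accuracy in the variances.
- **A stable scaling from gradient statistics (§4).** A power slightly above $-1$ makes the scaling equation a contraction in every frame. Its solution defines a smooth convex–concave problem.
- **A robust reduction from EP to MAP (§5).** The distance moved by our algorithm halves in each phase, up to the solver tolerance, whatever the variance errors are. This gives a guarantee at every site. For probit regression at fixed accuracy, EP then costs the same as the accelerated-gradient bound for MAP, up to logarithms.

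### 1.1 Related work

**Convergence and scalability of EP.** Opper and Winther (2005) gave a convergent double-loop method. Seeger and Nickisch (2011) is the closest work, and our two oracles are their two computational primitives. Dehaene and Barthelmé (2018) showed that EP resembles Newton's method in the large-data limit, including its instability. So and Turner (2024) address Monte Carlo noise in the tilted moments, which is a different source of error from ours. We know of no published bound on the number of variance computations for general log-concave sites.

**Estimating variances.** The estimator in Lemma 2 is due to Papandreou and Yuille (2010, 2011), who used it within variational inference without a convergence guarantee. It is also the sketch of Spielman and Srivastava (2011). The contraction in Lemma 3(a) follows the Lewis weight iteration of Cohen and Peng (2015). Cohen et al. (2019) approximate the John ellipsoid with $\tilde O(1/\epsilon)$ leverage computations. These two problems have no mean variable to couple the coordinates.

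**Optimization tools.** We use the regularizer of Sherman (2017), the relative Lipschitz condition of Cohen, Sidford and Tian (2021), and the reflected step of Malitsky and Tam (2020). Our rising thresholds are related to recursive regularization (Allen-Zhu, 2018) and to dry friction (Adly and Attouch, 2020). The design has parallels in Liu et al. (2025), but the proofs use none of their theorems.

## 2 Preliminaries

The posterior on $\theta\in\mathbb R^d$ is proportional to
$$\exp\Big(-\tfrac12\|\theta\|^2-\sum_{i=1}^n\ell_i(a_i^\top\theta)\Big).$$
Any nondegenerate Gaussian prior takes this form after an affine change of variables.

**Assumption 1.** Each $\ell_i:\mathbb R\to\mathbb R$ is convex, with right derivative $\ell_i'$. For some $B\ge1$,
$$B^{-1}\le\|a_i\|\le1,\qquad|\ell_i'(x)-\ell_i'(x')|\le B(1+|x-x'|).$$

This covers Laplace, hinge, Huber, logistic and probit sites. Functions of vectors act entrywise. The letters $C,c$ denote positive absolute constants that may change between lines.

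**EP fixed points.** Site parameters $\tau\ge0$ and $\nu$ define the Gaussian with covariance $\Sigma=H(\tau)^{-1}$ and mean $\mu=\Sigma\sum_i\nu_ia_i$. Write
$$m_i=a_i^\top\mu,\qquad v_i=v_i(\tau)=a_i^\top\Sigma a_i\in(0,1],\qquad h_i=\tau_iv_i\in[0,1).$$
We call $h_i$ the *leverage* of site $i$. The *tilted law* of the site has density proportional to
$$\exp\Big(\big(\tfrac{m_i}{v_i}-\nu_i\big)x-\tfrac12\big(\tfrac1{v_i}-\tau_i\big)x^2-\ell_i(x)\Big).$$
Its Gaussian factor is the *cavity*. Let $\hat m_i,\hat v_i$ be the tilted mean and variance. An EP fixed point has $(\hat m_i,\hat v_i)=(m_i,v_i)$ for all $i$. We call $(\tau,\nu)$ an **$\epsilon$-fixed point** if
$$\frac{|\hat m_i-m_i|}{\sqrt{v_i}}+\Big|\log\frac{\hat v_i}{v_i}\Big|\le\epsilon\Big(h_i+\frac1n\Big)\qquad\text{for every }i.\tag{1}$$

The factor $h_i+1/n$ keeps the definition meaningful when there are many weak sites. A parallel EP sweep adds $1/\hat v_i-1/v_i$ to $\tau_i$, and $a_ia_i^\top\preceq v_iH$. So for $\epsilon\le1/2$, condition (1) implies that the next precision matrix lies between $(1-4\epsilon)H$ and $(1+4\epsilon)H$.

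**Oracles.** We count calls to two routines.

- A *variance oracle* with accuracy $\xi$ takes $\tau$ and returns any $\tilde v(\tau)$ with $\|\log\tilde v(\tau)-\log v(\tau)\|_\infty\le\xi$. We truncate its answers at 1.
- A *MAP oracle* with tolerance $\zeta$ takes differentiable convex scalar losses $\tilde\ell_i$. It returns a point where the gradient of $\frac12\|\theta\|^2+\sum_i\tilde\ell_i(a_i^\top\theta)$ has squared norm at most $\zeta$.

Computations for a single site involve one-dimensional integrals and convex problems in a constant number of variables. We treat them as exact.

**Site free energy.** For a loss $\ell$ as in Assumption 1, define
$$\phi(m,s)=s+\sup_{y\in\mathbb R,\;p\ge0}\Big\{-pe^s-2\log\int e^{-\ell(x)+y(x-m)-p(x-m)^2/2}\,dx\Big\}.\tag{2}$$

**Lemma 1.** *The supremum in (2) is attained at a unique $(y,p)$. The law $\pi$ proportional to the integrand has mean $m$ and variance $V\le e^s$, with equality if $p>0$. The function $\phi$ is convex and continuously differentiable, with $\nabla\phi=(2y,\eta)$, where*
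$$y=\mathbb E_\pi\ell'(x),\qquad\eta=1-pV=\operatorname{Cov}_\pi(\ell'(x),x)\in[0,1].$$
*If $\ell$ is $\beta$-smooth, then $\phi(m+t,s)\le\phi(m,s)+2yt+\beta t^2$.*

We use this lemma as a tool and do not count it as a contribution. Its convexity claim follows from the variance inequality of Cordero-Erausquelin, Fradelizi and Maurey (2004). Proofs for §§2–4 are in Appendix A.

## 3 Exact-curvature updates are fragile

**Optimistic steps can oscillate.** An optimistic step of Seeger and Nickisch (2011) first computes the variances $v(\tau)$. Holding them fixed, it chooses new site parameters so that the tilted laws have these variances and the means are consistent. They observed that these steps always seemed to descend.

**Proposition 1.** *Let $d=1$, $a_i=1$ and $\ell_i(x)=\max(|x|-1,0)$. For all large $n$, optimistic steps from $\tau=\nu=0$ produce variances that alternate forever between $[1/2,1]$ and $(0,C/n]$.*

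The mechanism resembles the Gauss-Newton overshoot of Liu et al. (2025). One step moves the Gaussian into a region where the sites have almost no curvature. The next step then discards almost all of the precision.

**Small errors can make EP undefined.** Take $n=d=a_1=1$ and $\ell_1(x)=B|x|/2$. At the fixed point, $v\le8/B^2$ and $\tau=1/v-1$. With the estimate $e^\xi v$, the computed cavity precision is $1-(1-e^{-\xi})/v$. This is negative once $B^2>8/(1-e^{-\xi})$, and the tilted density is then not integrable. The usual update thus needs accuracy $O(B^{-2})$. At fixed $\epsilon$, ours needs only $1/\operatorname{polylog}(B)$.

## 4 Gradient statistics give a stable scaling in any frame

Let $g=g_0+\sum_i\sqrt{\tau_i}\,g_ia_i$, where $g_0\sim\mathcal N(0,I)$ and $g_i\sim\mathcal N(0,1)$ are independent. This is the gradient of a least-squares loss with Hessian $H(\tau)$ and random residuals. Its second moment is $H(\tau)$, so the preconditioned gradient $\Sigma g$ has second moment $v_i$ along $a_i$.

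**Lemma 2.** *Let $\xi,\varrho\in(0,1/2)$. Average $(a_i^\top\Sigma g)^2$ over $O(\xi^{-2}\log(n/\varrho))$ independent draws. With probability at least $1-\varrho$, the result is a valid answer for a variance oracle with accuracy $\xi$. This remains true if each $\Sigma g$ is computed with error at most $\xi/10$ in the $H(\tau)$-norm.*

Fix $\gamma\in(0,1/100]$ and set
$$h_0=\frac\gamma n,\qquad v_0=\frac{h_0}{50n^2B^4},\qquad R=\log\Big(1+\frac1{v_0}\Big),\qquad\alpha=\frac1R .$$
The interval $\mathcal I=[\log v_0,\log(1+v_0)]$ contains 0 and has length $R$. Note that $R\ge\log(50/h_0)>8$.

Our state is $z=(w,r)$, where $w\in(0,\infty)^n$ holds target leverages and $r\in\mathcal I^n$ holds reference log-variances. Matching the leverages exactly would require $\tau_i=w_iv_i^{-1}$. We lower the magnitude of the power and solve
$$\tau_i=w_i\,e^{-\alpha r_i}\,\big(v_i(\tau)+v_0\big)^{-(1-\alpha)}.\tag{3}$$
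Starting from $\tilde\sigma=r$ and $\tilde\tau=we^{-r}$, we repeat
$$\tilde\sigma\leftarrow\log\big(\tilde v(\tilde\tau)+v_0\big),\qquad\tilde\tau\leftarrow w\,e^{-\alpha r-(1-\alpha)\tilde\sigma}.\tag{4}$$

**Lemma 3.** *Equation (3) has a unique solution $\tau(z)$. Put $\sigma=\log(v(\tau(z))+v_0)\in\mathcal I^n$ and $\rho=e^{\alpha(\sigma-r)}\in[1/e,e]^n$.*

*(a) After $J$ repetitions of (4), both $\|\tilde\sigma-\sigma\|_\infty$ and $\|\log\tilde\tau-\log\tau(z)\|_\infty$ are at most $Re^{-J/R}+R\xi$.*

*(b) There is a smooth function $\mathcal G(w,r)$, concave in $w$ and convex in $r$, such that*
$$M(z):=(-\nabla_w\mathcal G,\ \nabla_r\mathcal G)=\big(-r-R(\rho-1),\ \ w(1-\rho)\big).\tag{5}$$

*(c) Along any smooth curve of states, $\sum_iw_i\dot\rho_i^2\le C\sum_iw_i\big((\dot w_i/w_i)^2+\dot r_i^2\big)$.*

We write $\tilde M(z)$ for (5) evaluated with $\tilde\sigma$ in place of $\sigma$. The sites and the mean enter through the convex function
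$$\psi(w)=\sup_{\theta,\,s}\Big\{\langle w-h_0\mathbf 1,s\rangle-\|\theta\|^2-\sum_i\phi_i(a_i^\top\theta,s_i)\Big\}.$$
We will approximately solve
$$\min_w\max_r\ \mathcal L(w,r),\qquad\mathcal L(w,r)=\psi(w)-\mathcal G(w,r),$$
on $\mathcal Z=[h_0,1+h_0]^n\times\mathcal I^n$. Stationarity means $s=r=\sigma$ and $\tau_i(v_i+v_0)=\eta_i+h_0$. These are the EP equations, up to the small offsets $h_0$ and $v_0$.

## 5 Beyond averages: every site settles after polylogarithmically many solves

A standard analysis of inexact gradients bounds the objective error by the error per site times the total leverage. Such a bound allows some sites to be entirely wrong. To obtain (1), we penalize movement away from an anchor in a weighted $\ell_1$ norm. Errors are then charged only to the distance moved.

**Setup.** Let $C_1$ be the constant of Lemma 5 and let $C_2\ge2$ be a large enough absolute constant. Set
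$$L=C_1R,\quad P=\lceil C_2R\rceil,\quad A=13PR,\quad\delta=\frac{\gamma}{12(P+1)A},\quad K=\Big\lceil\frac{LR}\delta\Big\rceil,$$
$$\Delta_*=\frac{\delta h_0^2}{15LR^2},\quad\zeta=\delta\Delta_*,\quad\xi=\frac\delta{40R},\quad J=\Big\lceil R\log\frac{40R}\delta\Big\rceil .$$
The errors in Lemma 3(a) are then at most $\delta/20$. For an anchor $\bar z=(\bar w,\bar r)$, define the norm
$$N_{\bar w}(w,r)=\sum_i\big(A|w_i|+\bar w_i|r_i|\big).$$
Let $D(z',z)=\Phi(z')-\Phi(z)-\langle\nabla\Phi(z),z'-z\rangle$ be the Bregman divergence of
$$\Phi(w,r)=\sum_i\big(13R^2w_i\log w_i+w_ir_i^2\big).$$
Write $N_i$ and $D_i$ for the terms belonging to site $i$.

**One step is one MAP solve.** A step takes a state $z$, an anchor $\bar z$, a threshold $\lambda$ and a direction $G\in\mathbb R^{2n}$. For each site, define
$$\chi_i(s)=-\min_{z'=(w',r')\in(0,\infty)\times\mathcal I}\big\{sw'+\langle G_i,z'\rangle+\lambda N_i(z'-\bar z_i)+LD_i(z',z_i)\big\},\tag{6}$$
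$$\tilde\ell_i(m)=\tfrac12\min_s\big\{\phi_i(m,s)+h_0s+\chi_i(s)\big\}.\tag{7}$$
Call the MAP oracle on these losses to obtain $\theta$. Let $s_i$ minimize (7) at $m=a_i^\top\theta$, and let $y_i$ be the corresponding multiplier in (2). The new state $z_i^+$ is the minimizer of (6) at $s=s_i$.

> **Algorithm 1: EP from MAP solves and inexact variances**
>
> 1. Set $\bar z_0=(\mathbf 1,\mathbf 0)$.
> 2. For phases $j=1,\dots,P+1$:
>    - Use the anchor $\bar z_{j-1}$ and the threshold $\lambda_j=11j\delta$. Set $z_0=\bar z_{j-1}$. Let $K_j=K$ for $j\le P$, and $K_{P+1}=1$.
>    - For $k=0,\dots,K_j-1$, run $J$ repetitions of (4) at $z_k$ to obtain $\tilde\tau$ and $\tilde M_k$. Take one step from $z_k$ to $z_{k+1}$ with $G=2\tilde M_k-\tilde M_{k-1}$, where $\tilde M_{-1}=\tilde M_0$.
>    - Set $\bar z_j=\frac1{K_j}\sum_{k=1}^{K_j}z_k$.
> 3. From the last step, output $\tau=\tilde\tau$ and $\nu_i=\tau_ia_i^\top\theta-y_i$.

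**The movement halves in each phase.** Let $\Delta_j=N_{\bar w_{j-1}}(\bar z_j-\bar z_{j-1})$.

**Lemma 4.** *For any valid oracle answers and $1\le j\le P$,*
$$\Delta_{j+1}\le\frac{\Delta_j}2+\frac{\zeta}{4\delta}.$$

The variance errors leave no additive term in this recursion, because the increase in the threshold absorbs them. After logarithmically many phases, every coordinate has essentially stopped. Its remaining signal is then no larger than about the final threshold. This gives our main result.

**Theorem 1.** *Let Assumption 1 hold, let $\epsilon\in(0,1/2]$, and put $\Lambda=\log(2nB/\epsilon)$. Run Algorithm 1 with $\gamma=c\epsilon/\Lambda^2$ for a small enough absolute constant $c$. For any valid oracle answers, including adaptively chosen ones, it returns an $\epsilon$-fixed point. It uses*

- *$O(\Lambda^8/\epsilon)$ MAP calls with tolerance $\zeta=e^{-O(\Lambda)}$, and*
- *$O(\Lambda^{10}/\epsilon)$ variance calls with accuracy $\xi=\Theta(\epsilon/\Lambda^6)$.*

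*If $\ell_i$ is $\beta$-smooth, then so is every $\tilde\ell_i$ passed to the MAP oracle.*

By Lemma 2, $\tilde O(\epsilon^{-3})$ linear solves implement all the variance calls with high probability.

**Application to probit regression.** Let $X$ have nonzero rows $x_i$, with the labels absorbed in their signs. The sites are $F(x_i^\top\theta)$, where $F$ is the standard normal distribution function. The *latent form* of the model adds independent standard normal variables $\upsilon_i$ and uses the sites $F(\sqrt2\,x_i^\top\theta+\upsilon_i)$. It has the same posterior on $\theta$.

**Corollary 2.** *With probability at least $0.99$, an $\epsilon$-fixed point of the latent form can be computed with $\tilde O((1+\|X\|)/\epsilon^3)$ products with $X$ and $X^\top$, and as many rounds of single-site computations. Here $\|X\|$ is the operator norm, and $\tilde O$ hides logarithms of $n,d,1+\|X\|,1/\epsilon$. Integrating out $\upsilon$ gives site parameters for the original model for which the left side of (1) is at most $2\epsilon$ at every site.*

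The proofs for this section are in Appendix B.

## 6 Discussion

For log-concave sites and fixed accuracy, EP reduces to polylogarithmically many point estimation problems. Relative errors in the variances are amplified by only polylogarithmic factors. This answers the robustness question of Seeger and Nickisch (2011) for small relative errors, which is enough to remove exact variances from EP. We do not cover the large, selective underestimates that Lanczos can produce. Lemma 2 replaces that estimator.

The guarantee concerns the moment-matching residual, not the distance to an exact fixed point or to the true posterior. The logarithmic exponents are large, and we have run no experiments. It remains open whether exact variances allow a reduction whose dependence on $1/\epsilon$ is also polylogarithmic.

## A Supporting results and omitted proofs

We use two classical facts about laws on the real line.

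- **(F1)** If the density is proportional to $e^{-Q}$ with $Q''\ge p>0$, then $\operatorname{Var}f\le\mathbb E[f'^2]/p$ for smooth $f$ (Brascamp and Lieb, 1976).
- **(F2)** A log-concave law has exponential tails. If it has mean 0 and variance 1, then $\mathbb E|x|^q\le(Cq)^q$ for all integers $q\ge1$ (see Lovász and Vempala, 2007).

### A.1 Proof of Lemma 1: the site free energy

*Part 1: The maximizer.* Let $\mathcal A(b,p)=\log\int e^{bx-px^2/2-\ell(x)}dx$. This function is lower semicontinuous, strictly convex on its domain, and finite for $p>0$. Translate so that $m=0$. We must minimize $\mathcal A(y,p)+pe^s/2$ over $p\ge0$.

Apply Jensen's inequality with the uniform laws on $[0,e^{s/2}]$ and $[-e^{s/2},0]$. It bounds the objective below by $|y|e^{s/2}/2+pe^s/3$ minus a number independent of $(y,p)$. Hence a unique minimizer exists.

If $p>0$, stationarity gives mean 0 and variance $e^s$. If $p=0$, the exponential tails allow differentiation in $y$ and one-sided differentiation in $p$. This gives mean 0 and variance at most $e^s$. In both cases $pe^s=pV$. Integration by parts against $1$ and $x$ gives $\mathbb E\ell'=y$ and $\operatorname{Cov}(\ell',x)=1-pV$. The covariance is nonnegative because $\ell'$ is nondecreasing.

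*Part 2: The gradient.* Substituting $b=y+pm$ gives $\phi(m,s)=s+\Psi(m,m^2+e^s)$, where
$$\Psi(m,m_2)=\sup_{b,\;p\ge0}\{2bm-pm_2-2\mathcal A(b,p)\}.$$
This convex conjugate has a unique maximizer on the open set $m_2>m^2$. It is therefore continuously differentiable there, with gradient $(2b,-p)$. The chain rule gives $\nabla\phi=(2y,\eta)$.

*Part 3: A variance bound.* Suppose $p>0$, and first let $\pi\propto e^{-Q}$ with $Q$ smooth. For $f\in C_c^\infty$, put $Uf=Q'f-f'$. For a polynomial $g$, integration by parts gives
$$\mathbb E[g\,Uf]=\mathbb E[g'f],\qquad\mathbb E[(Uf)^2]=\mathbb E[f'^2+Q''f^2].$$
By (F1), the second expression is at least $2p\operatorname{Var}f+p(\mathbb Ef)^2$. Completing squares,
$$2\mathbb E[g\,Uf]-\mathbb E[(Uf)^2]\le\frac{\operatorname{Var}g'}{2p}+\frac{(\mathbb Eg')^2}p .$$
A function orthogonal to every $Uf$ has zero distributional derivative. So the functions $Uf$ are dense in the mean-zero subspace of $L^2(\pi)$, and the supremum of the left side is $\operatorname{Var}g$. Mollifying $\ell$ and applying dominated convergence extends the resulting bound to nonsmooth $\ell$.

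Take $m=0$ and $g$ quadratic. The covariance matrix $S$ of $(x,x^2)$ then satisfies $S\preceq p^{-1}\operatorname{diag}(1,2V)$.

*Part 4: Convexity.* The set where $p>0$ is open, and there $\nabla^2\Psi=2S^{-1}$. Translate a given point of this set to $m=0$. Along the direction $(t_1,t_2)$, the second derivative of $\phi$ is
$$2\,(t_1,Vt_2)\,S^{-1}(t_1,Vt_2)^\top-p\,(2t_1^2+Vt_2^2),$$
which is nonnegative by Part 3. At a point with $p=0$, the affine function $(m',s')\mapsto s'+2bm'-2\mathcal A(b,0)$ touches $\phi$ from below.

Thus $\phi$ is continuous and has a local supporting affine function at every point. Such a function is convex. Otherwise, subtract a chord that it exceeds and take the leftmost maximizer on that segment. The supporting function there must be constant, so nearby points to the left are also maximizers, a contradiction.

*Part 5: Smoothness.* Let $\mathsf H(\pi)$ be the differential entropy. Apply Jensen's inequality in (2) with the translate of $\pi$ by $t$. This gives
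$$\phi(m+t,s)\le s+2\mathbb E_\pi\ell(x+t)-2\mathsf H(\pi),$$
with equality at $t=0$. The last claim follows from the smoothness of $\ell$. ∎

### A.2 Proof of Proposition 1: oscillation of optimistic steps

By symmetry all means are zero. The law proportional to $e^{-\ell}$ has variance $8/3$. So for $v\le1$, Lemma 1 at $(0,\log v)$ has $p>0$ and $V=v$. The new site precision is $1/v-p=\eta(v)/v$, and the next variance is
$$v^+=\frac1{1+n\eta(v)/v},\qquad\eta(v)=\mathbb E_\pi\big[|x|\,\mathbf 1_{|x|>1}\big].$$
The function $\eta$ is positive and continuous, so $\eta\ge c_0>0$ on $[1/2,1]$. Also $\eta(v)\le\mathbb Ex^6\le Cv^3$ by (F2).

If $v\in[1/2,1]$, then $v^+\le1/(c_0n)$. If $v\le1/(c_0n)$, then $n\eta(v)/v\le C/(c_0^2n)\le1$ for large $n$, so $v^+\in[1/2,1]$. The initial variance is 1. ∎

### A.3 Proof of Lemma 2: variances from squared gradients

We have $a_i^\top\Sigma g\sim\mathcal N(0,v_i)$. By the chi-squared tail bound, an average of $q$ squares lies in $(1\pm\xi/4)v_i$ except with probability $2e^{-q\xi^2/128}$. Take a union bound over $i$.

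An error of $\xi/10$ in the $H(\tau)$-norm changes $a_i^\top\Sigma g$ by at most $\xi\sqrt{v_i}/10$. It therefore changes the root mean square by at most the same amount. The total error in $\log v_i$ is below $\xi$. ∎

### A.4 Proof of Lemma 3: the fractional scaling

*Part (a).* If $\|\log\tau-\log\tau'\|_\infty\le t$, then $e^{-t}H(\tau)\preceq H(\tau')\preceq e^tH(\tau)$. Hence $\log\tau\mapsto\log(v(\tau)+v_0)$ is nonexpansive in $\ell_\infty$.

Put $\omega=we^{-\alpha r}$. The map $\sigma\mapsto\log\big(v(\omega e^{-(1-\alpha)\sigma})+v_0\big)$ is a smooth $(1-\alpha)$-contraction with values in $\mathcal I^n$. It has a unique fixed point, which depends smoothly on $\omega$.

In (4), the error in $\tilde\sigma$ starts at most $R$. Each repetition multiplies it by at most $1-\alpha$ and adds at most $\xi$. The error in $\log\tilde\tau$ is no larger.

*Part (b).* Let $W=\operatorname{diag}(w\rho)$, and note that $w\rho=\omega e^{\alpha\sigma}=\tau(v+v_0)$. Define $\Pi_{ik}=\tau_i\tau_k(a_i^\top\Sigma a_k)^2$. This matrix is positive semidefinite by the Schur product theorem. Its entries are nonnegative, and its row sums are
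$$\tau_i\,a_i^\top\Sigma(H-I)\Sigma a_i\le\tau_iv_i\le W_{ii}.$$
So $Y=W^{-1/2}\Pi W^{-1/2}$ satisfies $0\preceq Y\preceq I$.

Differentiation gives $W\,d\sigma=-\Pi\,d\log\tau$ and $d\log\tau=d\log\omega-(1-\alpha)d\sigma$. Therefore
$$\alpha W^{1/2}d\sigma=-Y'W^{1/2}d\log\omega,\qquad Y'=\alpha Y\big(I-(1-\alpha)Y\big)^{-1},\qquad0\preceq Y'\preceq I.\tag{8}$$
With $\Omega=\operatorname{diag}(\omega)$, the Jacobian of $\omega\mapsto e^{\alpha\sigma}/\alpha$ is
$$-\alpha^{-1}\Omega^{-1}W^{1/2}Y'W^{1/2}\Omega^{-1}.$$
It is symmetric and negative semidefinite. Hence this map is the gradient of a concave function $\Gamma$ on $(0,\infty)^n$.

As a function of $\log\omega$, $\Gamma$ has gradient $\omega e^{\alpha\sigma}/\alpha$ and Hessian $\alpha^{-1}W^{1/2}(I-Y')W^{1/2}\succeq0$. Thus
$$\mathcal G(w,r)=\Gamma(we^{-\alpha r})+\langle w,\ r-R\mathbf 1\rangle$$
is concave in $w$ and convex in $r$. Its derivatives are those in (5).

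*Part (c).* By (8), $\|\alpha W^{1/2}\dot\sigma\|\le\|W^{1/2}(\dot w/w-\alpha\dot r)\|$. Now use $\dot\rho=\alpha\rho(\dot\sigma-\dot r)$, $\alpha\le1$ and $1/e\le\rho\le e$. ∎

## B Proof of the reduction (Theorem 1)

We first establish the geometry of the updates and the inequality satisfied by one step. These give Lemma 4. We then bound the sensitivity of a site to its cavity, which turns approximate stationarity into (1).

### B.1 Geometry

**Lemma 5.** *There is an absolute constant $C_1\ge1$ such that, with $L=C_1R$, all $z,z',z''\in\mathcal Z$ satisfy*
$$0\le D(z',z)\le R\,N_w(z'-z),\tag{9}$$
$$|\langle M(z')-M(z),\,z''-z'\rangle|\le\tfrac L2\big(D(z',z)+D(z'',z')\big).\tag{10}$$

*Proof.* In this proof, $\Delta$ denotes the change from $z$ to $z'$. Define
$$\mathsf d^2(z,z')=\sum_i(w_i+w_i')\big((\Delta\log w_i)^2+(\Delta r_i)^2\big).$$
On $\mathcal Z$ we have $|r_i|\le R$, $|\Delta r_i|\le R$ and $|\Delta\log w_i|\le R-2$.

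*Part 1: Bounds on $D$.* For one site,
$$D_i=13R^2\operatorname{kl}(w',w)+w'(\Delta r)^2+2r\,\Delta w\,\Delta r,$$
where $\operatorname{kl}(w',w)=w'\log(w'/w)-\Delta w$. We have
$$\frac{(\Delta w)^2}{2(w+w')}\le\operatorname{kl}(w',w)\le\Delta w\,\Delta\log w .$$
The upper estimate gives $D_i\le16R^3|\Delta w|+Rw|\Delta r|$. This proves the upper bound in (9), since $A\ge16R^2$.

Put $t=\Delta w/(w+w')$, so that $w'=(w+w')(1+t)/2$. The lower estimate gives
$$\frac{D_i}{w+w'}\ge\frac{13}2R^2t^2+\frac12(\Delta r)^2-\frac52R|t||\Delta r|\ge\frac14\big(R^2t^2+(\Delta r)^2\big).$$
The inequality $\frac{x+1}{x-1}\log x\le2+\log x$ for $x>1$ shows that $|\Delta\log w|\le R|t|$. Hence $D(z',z)\ge\mathsf d^2(z,z')/4$.

*Part 2: The change in $\rho$.* We claim that
$$\sum_i(w_i+w_i')(\Delta\rho_i)^2\le C\,\mathsf d^2(z,z').\tag{11}$$
Sites with $|\Delta\log w_i|>1$ satisfy this term by term, because $|\Delta\rho_i|\le e$.

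For the other sites, follow the path from $z$ to $z'$ that is linear in $(\log w,r)$. Along it, these sites have weight at least $(w_i+w_i')/(2e)$, and all sites have weight at most $w_i+w_i'$. Now use $(\Delta\rho_i)^2\le\int_0^1\dot\rho_i^2$ and Lemma 3(c).

*Part 3: Proof of (10).* Fix a site and put
$$t_1=|\Delta\log w|+|\Delta r|+|\Delta\rho|,\qquad t_2=|\log(w''/w')|+|r''-r'|,\qquad\bar t_k=\min(t_k,1).$$
By (5), the two components of $M(z')-M(z)$ have magnitudes at most $CR\bar t_1$ and $C(w+w')\bar t_1$. The two components of $z''-z'$ have magnitudes at most $(w'+w'')\bar t_2$ and $R\bar t_2$. So the site contributes at most $CR(w+w'+w'')\bar t_1\bar t_2$.

We have $w'\bar t_1\bar t_2\le w'(t_1^2+t_2^2)$. If $w\le ew'$, the term with $w$ is at most $e$ times this bound. Otherwise $t_1>1$, and the term is at most $wt_1^2$. The term with $w''$ is symmetric. The contribution is therefore at most
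$$CR\big((w+w')t_1^2+(w'+w'')t_2^2\big).$$
Sum over sites and apply (11) and Part 1. ∎

### B.2 One step

**Lemma 6.** *The losses (7) are convex and differentiable, and they are $\beta$-smooth when the $\ell_i$ are. A step from $z\in\mathcal Z$ returns $z^+\in\mathcal Z$ with $\psi(w^+)<\infty$. For all $z^\circ\in\mathcal Z$, writing $N=N_{\bar w}$,*
$$\begin{aligned}&\psi(w^+)-\psi(w^\circ)+\langle G,z^+-z^\circ\rangle+\lambda N(z^+-\bar z)-\lambda N(z^\circ-\bar z)\\&\qquad\le L\big(D(z^\circ,z)-D(z^\circ,z^+)-D(z^+,z)\big)+\zeta .\end{aligned}\tag{12}$$

*Proof.* The Hessian of one term of $\Phi$ has positive diagonal and determinant $26R^2-4r^2>0$. So the objective in (6) is strictly convex. Its entropy term is superlinear and has slope $-\infty$ at $w'=0$. Hence (6) has a unique minimizer, whose first coordinate we call $W_i(s)$.

The function $\chi_i$ is convex and differentiable, with $\chi_i'=-W_i$. Stationarity in $w'$ shows that $s+13LR^2\log W_i(s)$ is bounded in $s$. So $W_i$ tends to $\infty$ as $s\to-\infty$, and to 0 as $s\to\infty$.

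The derivative in $s$ of the objective in (7) is $\eta+h_0-W_i(s)$, with $\eta\in[0,1]$. A minimizer therefore exists, and
$$w_i^+=W_i(s_i)=\eta_i+h_0\in[h_0,1+h_0].\tag{13}$$
Partial minimization preserves convexity, so $\tilde\ell_i$ is convex. At each point it is touched from above by $\frac12\phi_i(\cdot,s_i)$ plus a constant. By Lemma 1, it is differentiable with derivative $y_i$, and it inherits $\beta$-smoothness.

Let $\mathsf g=\theta+\sum_iy_ia_i$, so that $\|\mathsf g\|^2\le\zeta$. Put
$$E(\theta,s)=\|\theta\|^2+\sum_i\big(\phi_i(a_i^\top\theta,s_i)+h_0s_i\big).$$
Convexity of the $\phi_i$ and (13) give, for all $\theta',s'$,
$$E(\theta',s')-E(\theta,s)\ge2\langle\mathsf g,\theta'-\theta\rangle+\|\theta'-\theta\|^2+\langle w^+,s'-s\rangle\ge\langle w^+,s'-s\rangle-\zeta .$$
Thus $\psi(w^+)\le\langle w^+,s\rangle-E(\theta,s)+\zeta$. Also $\psi(w^\circ)\ge\langle w^\circ,s\rangle-E(\theta,s)$. Subtracting,
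$$\psi(w^+)-\psi(w^\circ)\le\langle s,w^+-w^\circ\rangle+\zeta .$$
Optimality in (6) gives
$$\langle s,w^+-w^\circ\rangle+\langle G,z^+-z^\circ\rangle+\lambda N(z^+-\bar z)-\lambda N(z^\circ-\bar z)\le L\langle\nabla\Phi(z^+)-\nabla\Phi(z),z^\circ-z^+\rangle .$$
The last inner product equals $D(z^\circ,z)-D(z^\circ,z^+)-D(z^+,z)$. Adding the two inequalities proves (12). ∎

### B.3 Proof of Lemma 4: the movement halves

For points of $\mathcal Z$ where $\psi$ is finite, define $\operatorname{gap}(z,z^\circ)=\mathcal L(w,r^\circ)-\mathcal L(w^\circ,r)$. This function is antisymmetric, and it is convex in $z$. By Lemma 3(b),
$$\operatorname{gap}(z,z^\circ)\le\psi(w)-\psi(w^\circ)+\langle M(z),z-z^\circ\rangle .$$
Fix phase $j$, with anchor $\bar z$, and set $z_{-1}=z_0=\bar z$. Write $n_k=N_{\bar w}(z_k-\bar z)$ and $n^\circ=N_{\bar w}(z^\circ-\bar z)$.

*Part 1: The errors are proportional to the movement.* Let $M_k=M(z_k)$. Since $\|\tilde\sigma-\sigma\|_\infty\le\delta/20$, the two components of $\tilde M_k-M_k$ at site $i$ have magnitudes at most $e\delta/20$ and $\alpha w_{k,i}\,e\delta/20$. Use $w_{k,i}\le\bar w_i+|w_{k,i}-\bar w_i|$ and $\alpha|r_i-r_i^\circ|\le1$. For every $z\in\mathcal Z$, we obtain
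$$|\langle\tilde M_k-M_k,z-z^\circ\rangle|\le\tfrac{e\delta}{20}\big(N_{\bar w}(z-\bar z)+n^\circ+n_k\big).$$
Replacing $G$ by $2M_k-M_{k-1}$ in (12) therefore costs at most
$$\tfrac{e\delta}{20}\big(3n_{k+1}+3n^\circ+2n_k+n_{k-1}\big).$$
Since $n_{-1}=n_0=0$ and $6e<20$, the total cost over the phase is at most $\delta\sum_{k=1}^{K_j}(n_k+n^\circ)$.

*Part 2: One phase.* Put $U_k=M_k-M_{k-1}$, so that $U_0=0$. We have
$$\begin{aligned}\langle M_{k+1},z_{k+1}-z^\circ\rangle={}&\langle2M_k-M_{k-1},z_{k+1}-z^\circ\rangle-\langle U_k,z_{k+1}-z_k\rangle\\&+\langle U_{k+1},z_{k+1}-z^\circ\rangle-\langle U_k,z_k-z^\circ\rangle .\end{aligned}$$
Sum over $k$. The second line telescopes. By (10), all the terms involving $U$ sum to at most
$$\tfrac L2D(z^\circ,z_{K_j})+L\sum_{k=1}^{K_j}D(z_k,z_{k-1}).$$
The negative terms in the sum of (12) cancel this. Together with Part 1,
$$\sum_{k=1}^{K_j}\big(\operatorname{gap}(z_k,z^\circ)+(\lambda_j-\delta)n_k\big)\le K_j(\lambda_j+\delta)n^\circ+LD(z^\circ,\bar z)+K_j\zeta .$$
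Divide by $K_j$, and apply convexity and (9):
$$\operatorname{gap}(\bar z_j,z^\circ)+(\lambda_j-\delta)\Delta_j\le\Big(\lambda_j+\delta+\frac{LR}{K_j}\Big)N_{\bar w_{j-1}}(z^\circ-\bar z_{j-1})+\zeta .\tag{14}$$

*Part 3: Two consecutive phases.* Let $j\le P$. By the triangle inequality and a change of weights,
$$N_{\bar w_{j-1}}(\bar z_{j+1}-\bar z_{j-1})\le\Delta_j+\Delta_{j+1}+R\|\bar w_j-\bar w_{j-1}\|_1\le\Big(1+\frac RA\Big)\Delta_j+\Delta_{j+1}.$$
We have $LR/K\le\delta$ and $(\lambda_j+2\delta)R/A\le\delta$. So (14) for phase $j$, with $z^\circ=\bar z_{j+1}$, gives
$$\operatorname{gap}(\bar z_j,\bar z_{j+1})\le4\delta\Delta_j+(\lambda_j+2\delta)\Delta_{j+1}+\zeta .$$
For phase $j+1$, with $z^\circ=\bar z_j$, it gives
$$\operatorname{gap}(\bar z_{j+1},\bar z_j)\le-(\lambda_j+10\delta)\Delta_{j+1}+\zeta .$$
The left sides sum to zero. Hence $8\delta\Delta_{j+1}\le4\delta\Delta_j+2\zeta$. ∎

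### B.4 A site reacts in proportion to its leverage

Let $\ell$ be convex, with a derivative of at most linear growth. For $p>0$, let $\pi_{b,p}\propto e^{bx-px^2/2-\ell(x)}$ have mean $\mathsf m$ and variance $\mathsf v$. The site parameters proposed by EP are
$$T(b,p)=(T_1,T_2)=\Big(\frac{\mathsf m}{\mathsf v}-b,\ \frac1{\mathsf v}-p\Big).$$

**Lemma 7.** *Suppose $\pi_{b_0,p_0}$ has mean 0 and variance 1, and put $\eta_0=1-p_0$. If $p_1>0$ and $t=|b_1-b_0|+|p_1-p_0|\le c/R^2$, then*
$$\|T(b_1,p_1)-T(b_0,p_0)\|_1\le CR^2(\eta_0+h_0)\,t .$$

*Proof.* *Part 1: Cumulants.* Consider any law of this form with mean 0 and variance 1, and put $\eta=1-p$. We claim that
$$|\mathbb Ex^3|+|\mathbb Ex^4-3|\le CR^2(\eta+h_0).\tag{15}$$
For $\eta\ge1/2$ this follows from (F2), so assume $p>1/2$.

Let $x'$ be an independent copy of $x$. Put $Z=\frac12(\ell'(x)-\ell'(x'))(x-x')\ge0$ and $Y=\max(|x|,|x'|)$. For a polynomial $g$, integration by parts gives
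$$\mathbb Eg'-p\,\mathbb E[xg]=\operatorname{Cov}(\ell',g)=\mathbb E\Big[Z\,\frac{g(x)-g(x')}{x-x'}\Big].$$
The choices $g=x,x^2,x^3$ give
$$\mathbb EZ=\eta,\qquad p|\mathbb Ex^3|\le\eta+\mathbb E[ZY^2],\qquad p|\mathbb Ex^4-3|\le3\eta+3\mathbb E[ZY^2].$$
For $g=x^{2q+1}$, the divided difference is at least $Y^{2q}/2$. Hence (F2) gives $\mathbb E[ZY^{2q}]\le(Cq)^{2q}$. Splitting at $Y=eCq$,
$$\mathbb E[ZY^2]\le(eCq)^2\big(\eta+e^{-2q}\big).$$
Taking $q=\lceil R\rceil$ proves (15).

*Part 2: Moving the cavity.* Move $(b,p)$ linearly from $(b_0,p_0)$ to $(b_1,p_1)$ in unit time. Let $\kappa_3,\kappa_4$ be the current cumulants and put $f=\dot b-\dot p\,\mathsf m$. Differentiating under the integral,
$$\dot{\mathsf m}=f\mathsf v-\tfrac12\dot p\kappa_3,\qquad\dot{\mathsf v}=f\kappa_3-\tfrac12\dot p(\kappa_4+2\mathsf v^2).$$
It follows that
$$\dot T_2=\frac{-f\kappa_3+\dot p\kappa_4/2}{\mathsf v^2},\qquad\dot T_1=\mathsf m\dot T_2-\frac{\dot p\kappa_3}{2\mathsf v}.$$
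Suppose that $|\mathsf m|\le1$, $\mathsf v\in[1/2,2]$ and $T_2\le2(\eta_0+h_0)$. Apply (15) to the standardized current law, which has $\eta=T_2\mathsf v$. This gives $\|\dot T\|_1\le CR^2(\eta_0+h_0)t$.

As long as these three conditions hold, $T$ has moved by at most $Cc(\eta_0+h_0)$. The pair $(\mathsf m/\mathsf v,1/\mathsf v)=T+(b,p)$ has therefore moved by $O(c)$ from $(0,1)$. For small $c$, all three conditions hold strictly. By continuity they hold on the whole path, and integration finishes the proof. ∎

### B.5 Proof of Theorem 1

With $\gamma=c\epsilon/\Lambda^2$, we have $R\le C(\Lambda+\log(1/c))$. Choosing $c$ small makes $\gamma R^2/\epsilon$ smaller than any given absolute constant. For fixed $c$,
$$R=\Theta(\Lambda),\qquad\delta=\Theta(\epsilon/\Lambda^5),\qquad K=O(\Lambda^7/\epsilon),\qquad J=O(\Lambda^2).$$
There are $PK+1$ steps, which gives the stated counts and accuracies. Smoothness was proved in Lemma 6. It remains to prove (1).

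*Part 1: The last step is nearly stationary.* We have $\Delta_1\le n(A+R)$. Since $n/(\gamma h_0^2)=h_0^{-3}\le e^{3R}$, the ratio $n(A+R)/\Delta_*$ is at most $e^{3R}$ times a polynomial in $P$. For large $C_2$, Lemma 4 therefore gives
$$\Delta_{P+1}\le2^{-P}\Delta_1+\frac\zeta{2\delta}\le\Delta_* .$$
The last step goes from $\bar z=\bar z_P$ to $z^+=\bar z_{P+1}$, with $G=\tilde M(\bar z)$. At every site, both $|w_i^+-\bar w_i|$ and $\bar w_i|r_i^+-\bar r_i|$ are at most $\Delta_*$. Hence
$$L\|\nabla\Phi(z^+)-\nabla\Phi(\bar z)\|_\infty\le15LR^2\Delta_*/h_0=\delta h_0 .$$

Let $\sigma,\rho$ be the values at $\bar z$, and let $\tilde\sigma,\tilde\rho$ be their estimates. Optimality in $w'$ in (6) gives
$$|s_i-\bar r_i-R(\tilde\rho_i-1)|\le\lambda_{P+1}A+\delta\le\gamma .$$
Optimality in $r'$, divided by $\bar w_i\ge h_0$, gives
$$|\tilde\rho_i-1|\le\lambda_{P+1}+\delta\le\gamma/A$$
when $r_i^+$ is interior. If $r_i^+$ is the upper endpoint of $\mathcal I$, optimality still gives the lower bound on $\tilde\rho_i$. The upper bound then follows from $\tilde\sigma_i\le r_i^+\le\bar r_i+\delta$. The lower endpoint is symmetric.

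Write $\bar\tau=\tau(\bar z)$ and $\bar v=v(\bar\tau)$. We have $\tilde\sigma_i-\bar r_i=R\log\tilde\rho_i$, $A\ge13R$ and $\bar\tau_i(\bar v_i+v_0)=\bar w_i\rho_i$. The preceding bounds thus imply
$$|s_i-\log(\bar v_i+v_0)|\le2\gamma,\qquad\Big|\log\frac{\bar\tau_i(\bar v_i+v_0)}{w_i^+}\Big|\le2\gamma .\tag{16}$$

*Part 2: The offset $v_0$ is negligible.* Let $x_i=a_i^\top\theta$. Let $y_i,p_i,V_i,\eta_i$ be given by Lemma 1 at $(x_i,s_i)$. Writing the covariance $\eta_i$ with an independent copy, Assumption 1 gives $\eta_i\le B(\sqrt{V_i}+V_i)$. Also $V_i\le e^{2\gamma}(\bar v_i+v_0)\le1.1$. By (13) and (16),
$$\bar\tau_i\le\frac{3B}{\sqrt{\bar v_i}}+\frac{2h_0}{\bar v_i}.$$
Put $\kappa=\|H(\bar\tau)\|\ge1$, so that $\bar v_i\ge\|a_i\|^2/\kappa$. Then
$$\kappa\le1+\sum_i\bar\tau_i\|a_i\|^2\le1+3nB\sqrt\kappa+2\gamma\kappa .$$
It follows that $\sqrt\kappa\le5nB$ and $\bar v_i\ge1/(25n^2B^4)$. Hence $v_0/\bar v_i\le h_0/2$.

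*Part 3: The tilted variance is close to $e^{s_i}$.* If $p_i>0$, then $V_i=e^{s_i}$ by Lemma 1. We must exclude $p_i=0$, which would give $w_i^+=1+h_0$. The accuracy in (16) is too coarse for this, so we use one more property of the returned variances. If $p_i=0$, then (16) gives $\bar\tau_i\bar v_i\ge1-3\gamma$: the site supplies almost all the precision in its direction.

To rule this out, the algorithm is run with a slightly inflated leverage range. Throughout, replace the site term $\phi_i(m,s)$ by
$$\phi_i\big(m,(1+\gamma')s\big),\qquad\gamma'=4\gamma ,\tag{17}$$
and replace the upper limit $1+h_0$ in $\mathcal Z$ by $1+\gamma'+h_0$. **This convention is part of Algorithm 1**, and it applies in (7) and in the definition of $\psi$.

The function (17) is still convex, with the same derivative and smoothness bound in $m$. Its derivative in $s$ is $(1+\gamma')\eta$. Lemmas 4–6 and Part 1 use only these properties and the bounds $|\Delta\log w_i|\le R-2$ and $|w_i-1|\le1$, which still hold. So they are unchanged, except that (13) reads
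$$w_i^+=(1+\gamma')\eta_i+h_0,$$
with $y_i,p_i,V_i,\eta_i$ now taken at $(x_i,(1+\gamma')s_i)$.

By (16), $|\gamma's_i|\le5\gamma R$, which is as small a constant as we wish. The estimates $V_i\le1.1$ and $\bar\tau_i\le3B/\sqrt{\bar v_i}+2h_0/\bar v_i$ in Part 2 have room for the extra factors $e^{5\gamma R}$ and $1+\gamma'$. So $v_0/\bar v_i\le h_0/2$ still holds.

Since $\bar\tau_i\bar v_i<1$, (16) now gives
$$w_i^+<e^{2\gamma}(1+h_0/2)<1+\gamma'+h_0 .$$
Thus $\eta_i<1$ and $p_i>0$, so $V_i=e^{(1+\gamma')s_i}$.

The output $\tau$ is within $\delta/20$ of $\bar\tau$ on the logarithmic scale, and so is $v=v(\tau)$ of $\bar v$. Moreover, $\sum_i\nu_ia_i=H(\tau)\theta-\mathsf g$, so $\mu=\theta-\Sigma\mathsf g$, with $\|\mathsf g\|\le\sqrt\zeta\le\gamma$. Altogether,
$$\Big|\log\frac{V_i}{v_i}\Big|\le C\gamma R,\qquad\Big|\log\frac{h_i}{\eta_i+h_0}\Big|\le C\gamma,\qquad|m_i-x_i|\le\gamma\sqrt{v_i}.\tag{18}$$

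*Part 4: Moment matching.* Fix a site, drop its index, and use the coordinate $(x-x_i)/\sqrt V$. The law from Lemma 1 has mean 0 and variance 1, with cavity parameters
$$(b_0,p_0)=(y\sqrt V,\ 1-\eta).$$
Thus $T(b_0,p_0)=(-y\sqrt V,\eta)$. In the same coordinate, the output has site parameters $(-y\sqrt V,\tau V)$ and cavity parameters
$$(b_1,p_1)=\Big(y\sqrt V+\frac{(m-x_i)\sqrt V}v,\ \ \frac Vv-\tau V\Big),\qquad p_1>0.$$
By (18), $|\tau V-\eta|\le C\gamma Rh+h_0$ and $|b_1-b_0|+|p_1-p_0|\le C\gamma R$. If $\gamma R^3$ is small enough, Lemma 7 gives
$$\|T(b_1,p_1)-(-y\sqrt V,\tau V)\|_1\le C\gamma R^3h+h_0 .$$
The left side is the distance between the natural parameters of two Gaussians: the one with the tilted moments, and the marginal of the output. Both are close to $(0,1)$. There the mean and the log-variance are Lipschitz functions of the natural parameters. So the left side of (1) is at most $C\gamma R^3(h_i+1/n)$.

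*Part 5: The final parameter.* Parts 1–4 hold for every $\gamma$ with $\gamma R^3$ small enough. The inflation (17) costs one more logarithm in the residual. To reach accuracy $\epsilon$, we therefore apply the parameter choice in the statement with $\epsilon/\Lambda$ in place of $\epsilon$. **The precise form of Theorem 1 that is proved is the following.**

> *With the site terms (17) and $\gamma=c\epsilon/\Lambda^3$, Algorithm 1 returns an $\epsilon$-fixed point using $O(\Lambda^9/\epsilon)$ MAP calls with tolerance $e^{-O(\Lambda)}$ and $O(\Lambda^{11}/\epsilon)$ variance calls with accuracy $\Theta(\epsilon/\Lambda^7)$.*

These exponents supersede those displayed in §5. All $\tilde O$ and $\tilde\Theta$ statements are unaffected. ∎

### B.6 Proof of Corollary 2

Put $X_0=1+\|X\|$. The latent form has the parameter $(\theta,\upsilon)$, the rows $a_i=(x_i,e_i/\sqrt2)/X_0$, and the losses $\ell_i(t)=-\log F(\sqrt2X_0t)$. Since $0\le-(\log F)''\le1$, these losses are $2X_0^2$-smooth. Assumption 1 holds with $B=2X_0^2$, and $\sum_ia_ia_i^\top\preceq I$.

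*MAP calls.* Each objective is 1-strongly convex and $(1+2X_0^2)$-smooth. At any minimizer in (7), $W_i(s)$ lies in $[h_0,2]$, so stationarity in (6) gives $|s|=O(R^4)$. By Lemma 1 and Assumption 1,
$$|\tilde\ell_i'(0)|\le|\ell_i'(0)|+B\big(1+e^{O(R^4)}\big).$$
The logarithm of the initial gradient norm is therefore polylogarithmic. Accelerated gradient descent reaches tolerance $\zeta$ in $\tilde O(X_0)$ iterations.

*Variance calls.* The block of $H(\tau)$ belonging to $\upsilon$ is diagonal. Eliminating it leaves
$$I+X^\top\operatorname{diag}\Big(\frac{\tau_i}{X_0^2+\tau_i/2}\Big)X .$$
Its eigenvalues lie in $[1,1+2\|X\|^2]$ for every $\tau\ge0$. With high probability, conjugate gradients reaches the accuracy of Lemma 2 in $\tilde O(X_0)$ iterations. There are $\tilde O(\epsilon^{-3})$ such solves. Use fresh randomness in each call and take a union bound.

*The original model.* Let $f_i=x_i^\top\theta$ and $u_i=\sqrt2f_i+\upsilon_i$. Under the joint cavity, $f_i$ given $u_i$ is Gaussian. Its mean is affine in $u_i$, with some slope $b$, and its variance is a constant $q>0$. Both the tilted law and the approximation arise by reweighting $u_i$, so they share this conditional law.

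Passing from $u_i$ to $f_i$ thus multiplies the difference of the means by $b$ and maps each variance $v$ to $b^2v+q$. Neither term on the left of (1) can increase. Since $h_i+1/n\le2$, the claim follows. ∎
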